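\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\Va}{\mathcal{V}_{\mathrm{ams}}}
\newcommand{\Vf}{\mathcal{V}_{\mathrm{fms}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Ass}{Assumption}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}

\title{The Best Importance Function of Given Collective Variables for Monte Carlo Splitting with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

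\begin{document}
\maketitle

\begin{abstract}
Adaptive Multilevel Splitting is considered for a small noise diffusion, under the constraint that the importance function depends on the state only through a few collective variables. The smallest achievable exponential rate of the large sample size relative variance is computed. It is attained by the free energy of the variables, whatever the target set. No importance function does better, even if it is irregular and depends on the noise, and the committor averaged over the hidden variables can be exponentially worse. The choice of the variables is then studied for linear dynamics and a half-space target of probability $p$. In any dimension, $k$ linear variables suffice for a relative variance $p^{-2/(k+1)}$ on the logarithmic scale, and no bound better than $p^{-2/(k+3)}$ holds in general. For reversible linear dynamics the exponent is, within a factor two, the largest squared distance from the instanton to the space of variables.
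\end{abstract}

\tableofcontents

\section{Introduction}

Let $\X^\eps$ be a diffusion in $\R^d$ with small noise parameter $\eps$, started at $x_0$, and let $p$ be the probability that it enters a target set $B$ before a reference set $A$. The Adaptive Multilevel Splitting (AMS) algorithm estimates $p$ with $N$ clones, which are ranked by an importance function $\xi$ such that $B=\{\xi\ge l_B\}$. For large $N$ the estimator has Gaussian fluctuations of variance $\Va(\xi)/N$, and $\Va$ is minimal when $\xi$ is the committor $q(x)=\P_x[\tau_B<\tau_A]$, see \cite{CDGR}. For a fixed $\xi$, C\'erou, Martel and Rousset \cite{CMR} proved that $\eps\log(\Va(\xi)/p^2)$ converges to the supremum over $l$ of
\begin{equation}\label{eq:cmr}
\loss(l)=2U(x_0,B)-\inf_{\{\xi=l\}}\big[U^{(l)}(x_0,\cdot)+2U(\cdot,B)\big]-U(x_0,\{\xi=l\}).
\end{equation}
Here $U$ is the two-point quasi-potential and $U^{(l)}$ is its version for paths in $\{\xi\le l\}$. They gave conditions for the loss to vanish, and suggested minimising it over the available importance functions.

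\medskip
In high dimension the available functions usually have the form $\xi=f\circ\pi$, where $\pi$ is a short list of \emph{collective variables}: a few distances, Fourier modes or regional averages. The loss can then no longer be expected to vanish. We ask what its minimum over $f$ is, which $f$ attains it, and how many variables are needed to make it small.

\medskip
The obvious candidate for $f$ is the conditional expectation of the committor given $\pi$. It turns out to be the wrong one. Put $U_*=U(x_0,B)$ and consider the \emph{free energy}
\begin{equation}\label{eq:F}
F(z)=U_*\wedge\inf\{U(x_0,y):\ y\notin A,\ \pi(y)=z\}.
\end{equation}
Apart from the truncation at $U_*$, it contains no information on the target. Our main result, Theorem~\ref{th:main}, is that $F$ is optimal and that the minimal loss is
\begin{equation}\label{eq:L}
\loss_*(\pi)=2U_*-\inf_{T\ge0,\ \x_0=x_0}\Big[I_T(\x)+\max_{t\le T}F(\pi(\x_t))+2U(\x_T,B)\Big],
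\end{equation}
where $I_T$ is the Freidlin--Wentzell action and the paths avoid the interior of $A$. The lower bound holds for every family $(f_\eps)$ of continuous functions, with no equicontinuity. It therefore covers committor approximations, learned functions, and any numerical minimiser of the variance at fixed $\eps$. Proposition~\ref{pro:comm} gives a reversible example in dimension three where the free energy has an arbitrarily small loss, while the averaged committor loses at least $U_*/10$.

\medskip
Formula \eqref{eq:L} measures the quality of the variables themselves, so it can be used to choose them. For a stable linear system and a half-space target, we show that $k$ explicit linear variables give a relative variance at most $p^{-2/(k+1)}$ on the logarithmic scale, whatever the dimension and the spectrum. We also construct systems for which no function of any $k$ linear variables has an exponent appreciably below $2/(k+3)$. The worst-case number of variables needed for a relative variance $p^{-\eta}$ is thus $2/\eta+O(1)$. For reversible systems with condition number $\kappa$, a number of order $\log(2\kappa)\log(2/\eta)$ is enough.

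\medskip
Section~\ref{sec:not} collects the notation. Section~\ref{sec:res} gives the framework and the statements. Section~\ref{sec:int} interprets them and relates them to earlier work. The proofs are in Section~\ref{sec:proofs}.

\section{Summary of notations}\label{sec:not}

Paths are written in bold, and $\tau_H$ is the entrance time of $\X^\eps$ in a set $H$. We put $\Omega=\R^d\setminus A$. A \emph{fibre} is a level set of $\pi$, and $\Phi=F\circ\pi$. The dependence on $\eps$ is often omitted, and $\P=\P_{x_0}$.

Given $\xi$, we write $\tau_l=\tau_{\{\xi\ge l\}}$ and $p_l=\P[\tau_l<\tau_A]$. The law of $\X_{\tau_l}$ given $\tau_l<\tau_A$ is $\eta_l$, and
\[
G(l)=p_l\,\eta_l(q^2)=\E\big[q(\X_{\tau_l})^2;\ \tau_l<\tau_A\big].
\]
The letter $C$ denotes positive constants that do not depend on $\eps$ and may change from line to line.

\section{Framework and results}\label{sec:res}

\subsection{The diffusion and its quasi-potential}

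We consider
\[
\mathrm{d}\X_t=b(\X_t)\dd t+\sqrt\eps\,\sigma(\X_t)\dd W_t,
\qquad
I_T(\x)=\frac12\int_0^T\big|\sigma(\x_t)^{-1}(\dot\x_t-b(\x_t))\big|^2\dd t .
\]
A path is \emph{admissible} if it has finite action and stays in $\Om$. The quasi-potential $U(x,y)$ is the infimum of the action over admissible paths of any duration from $x$ to $y$, and $U(x,H)=\inf_{y\in H}U(x,y)$. The infimum in \eqref{eq:L} is over admissible paths. The triangle inequality and the choice $T=0$ show that $0\le\loss_*(\pi)\le U_*$.

\subsection{The splitting algorithms and their variances}

Let $\Xi(\pi)$ be the set of continuous functions $\xi:\Om\to\R$ that are constant on fibres and satisfy $B=\{\xi\ge l_B\}$ for some $l_B$.

Fixed Multilevel Splitting (FMS) uses a ladder $\ell$ of levels $\xi(x_0)=\ell_0<\dots<\ell_J=l_B$. At step $j$, each clone that enters $A$ before level $\ell_j$ is replaced by a copy of a survivor, continued independently from its entrance in $\{\xi\ge\ell_j\}$. The estimator is the product of the surviving fractions. Its large sample size variance is (\cite{DM}, \cite[Theorem 3.2]{CMR})
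\begin{equation}\label{eq:fms}
\Vf(\xi,\ell)=\sum_{j=1}^{J}\Big[\frac{p_{\ell_j}}{p_{\ell_{j-1}}}\big(p_{\ell_{j-1}}^2-p_{\ell_j}^2\big)\Var_{\eta_{\ell_j}}(q)+p^2\Big(\frac{p_{\ell_{j-1}}}{p_{\ell_j}}-1\Big)\Big].
\end{equation}
AMS replaces the lowest clone at each step, and corresponds to an infinitely fine ladder. When $l\mapsto p_l$ is continuous, \eqref{eq:fms} converges as the mesh vanishes \cite[Lemma 3.3]{CMR} to the variance in the central limit theorem of \cite{CDGR},
\[
\Va(\xi)=-p^2\log p+2\int_{\xi(x_0)}^{l_B}\Var_{\eta_l}(q)\,p_l\dd(-p_l).
\]
To allow ties between clones, we define $\Va(\xi)$ for every $\xi\in\Xi(\pi)$ as the lower limit of \eqref{eq:fms} when the mesh vanishes. As in \cite{CMR}, these formulas are the object of study, and we do not revisit the hypotheses of the central limit theorems.

\subsection{Assumptions and first consequences}

\begin{Ass}\label{a1}
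The maps $b$ and $\sigma$ are Lipschitz, and $\sigma$ and $\sigma^{-1}$ are bounded. The set $\Omega$ is a smooth connected open domain containing $x_0$. For every compact set $K$,
\[
\lim_{T\to\infty}\limsup_{\eps\to0}\ \eps\log\sup_{x\in K}\P_x[\tau_A>T]=-\infty .
\]
\end{Ass}

\begin{Ass}\label{a2}
The map $\pi$ is a smooth submersion from a neighbourhood of $\Om$ to $\R^k$. The target is $B=\Om\cap\pi^{-1}(B')$, where $B'$ is the closure of an open set. Moreover $\emptyset\ne B\subset\Omega$ and $U_*>0$.
\end{Ass}

\begin{Ass}\label{a3}
The function $F$, defined on $\pi(\Omega)$ by \eqref{eq:F}, is the restriction of a continuous function on $\pi(\Om)$, still denoted $F$.
\end{Ass}

The last condition of Assumption~\ref{a1} is a locally uniform version of \cite[Assumption 4]{CMR}. The following facts are standard.

\begin{Lem}\label{lem:ld}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
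\begin{enumerate}
\item[(a)] $U$ is finite and continuous on $\Om\times\Om$. Every admissible path is a limit, uniformly and in action, of $C^1$ paths in $\Omega$. End points lying in $\Omega$ can be kept fixed.
\item[(b)] Let $O\subset\Omega$ be open and $H\subset\Om$ be closed. As $\eps\to0$ and $x'\to x$,
\begin{align*}
\liminf\ \eps\log\P_{x'}[\tau_O<\tau_A]&\ge-U(x,O)\qquad(x\in\Omega),\\
\limsup\ \eps\log\P_{x'}[\tau_H<\tau_A]&\le-U(x,H)\qquad(x\in\Om).
\end{align*}
In particular $\eps\log q\to-U(\cdot,B)$ locally uniformly in $\Omega$, and $\eps\log p\to-U_*$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Nearby points of $\Om$ are joined in $\Om$ by unit speed curves whose length is comparable to their distance. This gives continuity, and finiteness follows by connectedness. To approximate a path, move it by the short time flow of a smooth vector field that points into $\Omega$ on $\partial\Omega$ and vanishes near the interior end points, and then smooth it.

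(b) We use the large deviation principle with a converging initial condition \cite[Section 5.6]{DZ}. The lower bound is applied to a tube around a path given by (a). The upper bound is applied to the closed set of paths that meet $H$ at some time $t\le T$ and stay in $\Om$ until $t$. The event $\tau_A>T$ is negligible for large $T$. Finally $B$ is the closure of its interior because $\pi$ is open, so $U(\cdot,\mathring B)=U(\cdot,B)$.
\end{proof}

\begin{Rem}\label{rem:cont}
Assumption~\ref{a3} holds if $\Omega$ is a union of fibres, or if each point of $\partial\Omega$ is a limit of points of $\Omega$ in its own fibre. Indeed, Assumption~\ref{a1} and the large deviation lower bound imply that admissible paths from $x_0$ with bounded action have bounded duration. The sublevel sets of $U(x_0,\cdot)$ are therefore compact, which gives lower semi-continuity. Upper semi-continuity follows from the openness of $\pi$.
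\end{Rem}

\subsection{Main results}

\begin{The}[Optimality of the free energy]\label{th:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $(\xi_\eps)$ be any family in $\Xi(\pi)$.
\begin{enumerate}
\item[(i)] One has
\[
\liminf_{\eps\to0}\ \eps\log\big(\Va(\xi_\eps)/p^2\big)\ge\loss_*(\pi).
\]
The same bound holds for $\Vf(\xi_\eps,\ell_\eps)$ with arbitrary ladders $\ell_\eps$.
\item[(ii)] If $\limsup_{\eps\to0}\|\xi_\eps-F\circ\pi\|_\infty\le\delta$, then
\[
\limsup_{\eps\to0}\ \eps\log\big(\Va(\xi_\eps)/p^2\big)\le\loss_*(\pi)+2\delta .
\]
For FMS with intermediate levels at the multiples of $h$, the bound is $\loss_*(\pi)+2\delta+h$.
\end{enumerate}
In particular the limit is exactly $\loss_*(\pi)$ for $\xi_\eps=F\circ\pi-\eps\,(1\wedge\dist(\pi,B'))$.
\end{The}

The correction of order $\eps$ only serves to make $B$ a level set, with $l_B=U_*$.

\subsubsection*{Linear dynamics}

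Let $d\ge2$, let $\sigma$ be constant, and let $b(x)=-Mx$, where the eigenvalues of $M$ have positive real parts. We use coordinates in which the invariant law is $\mathcal N(0,\eps\,\mathrm{Id})$, that is
\[
M+M^T=\sigma\sigma^T .
\]
The process is reversible when $M$ is symmetric. The target is $B=\{x:\ c\cdot x\ge1\}$, and after rescaling $x$ and $\eps$ we may assume $|c|=1$. The reference set is the closed ball of small radius $\rho$ around $0$, and $|x_0|=2\rho$.

A linear map has the same fibres as the orthogonal projection $\Pi_S$ on a subspace $S$, and $B$ is a union of fibres exactly when $c\in S$. Lemma~\ref{lem:red} shows that the assumptions hold and that
\[
\lambda(S)=\lim_{\rho\to0}\loss_*(\Pi_S)/U_*
\]
exists, uniformly in $S$. For a small reference set, the best relative variance is thus $p^{-\lambda(S)}$ on the logarithmic scale. Crude Monte Carlo has exponent $1$.

The function $t\mapsto|e^{-tM^T}c|^2$ decreases strictly from $1$ to $0$. For $u\in(0,1]$, let $g(u)$ be the vector $e^{-tM^T}c$ whose squared norm is $u$. The curve $g$ is the instanton from $0$ to $B$.

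\begin{The}[Number of variables]\label{th:k}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] For every linear system, $S=\mathrm{span}\{g(1/k),g(2/k),\dots,g(1)\}$ satisfies
\[
\lambda(S)\le\frac2{k+1}.
\]
\item[(ii)] For every $\eta>0$ there is a linear system such that
\[
\lambda(S)\ge\frac2{k+3}-\eta\qquad\text{for all }S\ni c\text{ with }\dim S\le k .
\]
For $k=1$ the right hand side can be replaced by $1-\eta$.
\end{enumerate}
\end{The}

\begin{The}[Width of the instanton]\label{th:w}
Let $c\in S$ and $w=\sup_u\dist(g(u),S)$. Then $\lambda(S)\le2w^2/(1+w^2)$, and $\lambda(S)=0$ if and only if $w=0$. If $M$ is symmetric, then
\[
w^2/2\le\lambda(S)\le2w^2 .
\]
If moreover $M$ has condition number $\kappa$, then for each $n\ge1$ there is a subspace $S\ni c$ with $\dim S\le n(1+\log_2\kappa)$ and $\lambda(S)\le\frac92\,9^{-n}$.
\end{The}

\subsubsection*{The averaged committor}

Take $d=3$, $M=\mathrm{diag}(1,1,\kappa)$, $x_0=(0,2\rho,0)$ and $A$ as above. The variables and the target are now
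\[
\pi(x)=(z_1,z_2)=\Big(x_1,\frac{x_2+x_3}{\sqrt2}\Big),\qquad B=\{z_1\ge1\}\cup\{z_2\ge\beta\},\qquad\beta=\frac{\sqrt5}2 .
\]
Let $\bar q_\eps(z)$ be the conditional expectation of $q$ given $\pi=z$ under the invariant law. It is continuous and equals $1$ exactly on $\pi(B)$, so $\bar q_\eps\circ\pi\in\Xi(\pi)$.

\begin{Pro}\label{pro:comm}
Fix $\kappa$ large enough. Then $\loss_*(\pi)=O(\rho^2)$ and $U_*\to1/2$ as $\rho\to0$, whereas for all small $\rho$
\[
\liminf_{\eps\to0}\ \eps\log\big(\Va(\bar q_\eps\circ\pi)/p^2\big)\ge U_*/10 .
\]
\end{Pro}

\section{Interpretation and insights}\label{sec:int}

\subsection{Why the free energy is optimal}

A level $l$ contributes roughly $p_l\,G(l)$ to the variance. The factor $G$ is the second moment of the stopped martingale $q(\X_t)$, so it decreases when the level set is met earlier. Among level sets that are equally hard to reach, the best one is therefore the earliest. If $\xi$ is a function of $\pi$ and $u=U(x_0,\{\xi\ge l\})$, then $\{\xi\ge l\}\subset\{\Phi\ge u\}$ in $\Omega$. The larger set is met earlier and still costs $u$.

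For a fixed $\xi$ this comparison is short. When $\xi$ depends on $\eps$, the inclusion fails: a level set may contain tiny pieces where $F$ is low and still be rarely hit. Such pieces are invisible to the large deviation principle, and they might intercept the trajectories that drive the variance. Lemma~\ref{lem:avoid} rules this out by a potential theory argument at scale $\eps$.

In Proposition~\ref{pro:comm}, the averaged committor gives little credit to progress in $z_2$, because that channel contributes little to $p$. A clone with a favourable hidden variable then advances a long way without being split. The free energy splits it earlier, at no cost on the exponential scale.

\subsection{Practical consequences and limitations}

Without its truncation, $F$ depends only on the dynamics, on $A$ and on $x_0$. One function thus serves all the targets expressed in the same variables. For linear dynamics $F(z)$ is $|z|^2/2$ up to truncation and $O(\rho^2)$. In the original coordinates, the optimal rule is then to rank clones by the Mahalanobis norm of their variables, which only requires an equilibrium covariance matrix. By Theorem~\ref{th:main}(ii), an error $\delta$ on $F$ costs at most $2\delta$. If the variance rate is still too large with the free energy, no other $f$ will reduce it, and the variables have to be changed.

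As in \cite{CMR}, the limit $N\to\infty$ is taken first. Subexponential factors are not controlled; they may depend on the dimension and may favour the committor at moderate noise. Ellipticity is essential in our lower bound. For $k\ge2$ we do not determine where the worst-case exponent lies in $[2/(k+3),2/(k+1)]$.

\subsection{Comparison with earlier work}

The closest work is \cite{CMR}, which evaluates the loss of one importance function independent of $\eps$. The monotonicity of $G$ is taken from there. When $\pi$ is the identity, $\loss_*=0$ and Theorem~\ref{th:main} reduces to the efficiency of $U(x_0,\cdot)$. This case is covered by the subsolution approach of Dean and Dupuis \cite{DD} and by the sufficient condition of \cite{CMR}. Our results concern the case where no such function of the variables need exist.

Optimal designs without a constraint on the variables are known for AMS \cite{CDGR} and for the weighted ensemble method \cite{WE}. Practical scores are often derived from, or compared with, the committor \cite{BL,LRHB}. Collective variables have been optimised for the accuracy of an effective dynamics \cite{ZS}, which is a different criterion.

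Spreading the effort evenly with forward information only is an old heuristic. It appears in weighted ensemble \cite{HK}, in flux-based weight windows \cite{CL}, and in contour forward flux sampling \cite{DS}. To our knowledge, neither its optimality for given variables, nor the value \eqref{eq:L}, nor bounds on the number of variables had been obtained. The variables of Theorem~\ref{th:k}(i) are adjoint snapshots, as used in model reduction \cite{Row}. The hard example in (ii) is a damped advection, a mechanism for which splitting along the target observable was observed to perform poorly \cite{LBL}.

\section{Large deviations estimates and proofs}\label{sec:proofs}

\subsection{Two bounds on the variance}

Let $l\le l_B$, let $\tau$ be a stopping time, and let $E\in\mathcal F_\tau$ be contained in $\{\tau\le\tau_l,\ \tau<\tau_A\}$. On $E$, the strong Markov property gives $q(\X_\tau)=\E[q(\X_{\tau_l})\mathbf 1_{\tau_l<\tau_A}\mid\mathcal F_\tau]$. By Jensen's inequality,
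\begin{equation}\label{eq:jensen}
G(l)\ge\E\big[q(\X_\tau)^2;\ E\big].
\end{equation}
In particular $G$ is non-decreasing, as observed in \cite[Section 5.7]{CMR}.

\begin{Lem}\label{lem:var}
For every $\xi\in\Xi(\pi)$ and every ladder $\ell$,
\[
\max_j\ (p_{\ell_{j-1}}-p)\,G(\ell_j)\le\Vf(\xi,\ell)\le2\sum_jp_{\ell_{j-1}}G(\ell_j).
\]
The right hand side also bounds $\Va(\xi)$, and $\Va(\xi)\ge(p_l-p)G(l)$ for all $l\in[\xi(x_0),l_B)$.
\end{Lem}

\begin{proof}
Write $p_j=p_{\ell_j}$ and $v_j=\Var_{\eta_{\ell_j}}(q)$. The $j$th term of \eqref{eq:fms} equals
\[
(p_{j-1}-p_j)\big[(1+p_j/p_{j-1})\,p_jv_j+p^2/p_j\big],
\]
while $G(\ell_j)=p_jv_j+p^2/p_j$. Hence $\Vf$ lies between $\Sigma=\sum_j(p_{j-1}-p_j)G(\ell_j)$ and $2\Sigma$. Since $G$ is non-decreasing, the terms of $\Sigma$ with index at least $j$ add up to at least $(p_{j-1}-p)G(\ell_j)$, and $\Sigma$ decreases when the ladder is refined. For the last claim, choose $j$ with $\ell_{j-1}\le l<\ell_j$.
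\end{proof}

\subsection{Proof of the upper bound}

We use Varadhan's upper bound in the form given in \cite[Section 5.4]{CMR}. If $V_\eps:C([0,T],\R^d)\to[0,\infty]$ are measurable and $V(\x)=\liminf_{\eps\to0,\,\x'\to\x}V_\eps(\x')$, then
\[
\limsup_{\eps\to0}\ \eps\log\E\big[e^{-V_\eps(\X)/\eps}\big]\le-\inf_{\x_0=x_0}\big[I_T(\x)+V(\x)\big].
\]

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Increasing $\delta$ slightly, we may assume $\|\xi_\eps-\Phi\|_\infty\le\delta$. Take as intermediate levels the multiples of $h$ in $(\xi_\eps(x_0),l_B)$. Each step $[\ell_{j-1},\ell_j]$ lies in an interval $[l,l+h]$, where $l$ ranges over a finite subset of $h\mathbb Z$ independent of $\eps$. Fix such an $l$ and consider the corresponding step, when there is one.

One has $U(x_0,\cdot)\ge\Phi$ on $\Omega$, hence on $\Om$ by continuity. Lemma~\ref{lem:ld}(b) applied to $\{\Phi\ge l-\delta\}$ gives
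\begin{equation}\label{eq:up1}
\limsup\ \eps\log p_{\ell_{j-1}}\le-l+\delta .
\end{equation}

Put $m=l+h+\delta$ and $\tau=\tau_{\ell_j}$. Define $V_\eps(\x)=-2\eps\log q(\x_\tau)$ if $\x_0=x_0$, $\tau\le T$ and $\tau<\tau_A$, and $V_\eps(\x)=\infty$ otherwise. Then
\[
G(\ell_j)\le\P[\tau_A>T]+\E\big[e^{-V_\eps(\X)/\eps}\big].
\]
A path with $V_\eps<\infty$ stays in the closed set $\{y\in\Om:\Phi(y)\le m\}$ until time $\tau$. By extracting a limit of these times and using Lemma~\ref{lem:ld}(b), we see that if $V(\x)<\infty$, there is a $t\le T$ such that $\x$ stays in this set until $t$ and $V(\x)\ge2U(\x_t,B)$. By \eqref{eq:L},
\[
I_T(\x)+V(\x)\ge I_t(\x)+2U(\x_t,B)\ge2U_*-\loss_*(\pi)-m .
\]
Letting $T\to\infty$ yields
\begin{equation}\label{eq:up2}
\limsup\ \eps\log G(\ell_j)\le-2U_*+\loss_*(\pi)+l+h+\delta .
\end{equation}
Add \eqref{eq:up1} and \eqref{eq:up2} and apply Lemma~\ref{lem:var}. For AMS, let $h\to0$.
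\end{proof}

\subsection{Hitting probabilities along a fibre}

For $\Lambda\ge1$, let $\mathcal D_\Lambda$ be the class of diffusions $\mathrm dY_t=\tilde b(t,Y_t)\dd t+\tilde\sigma(Y_t)\dd W_t$ in $\R^d$ such that $\tilde b$ is measurable, and $\tilde b$, $\tilde\sigma$, $\tilde\sigma^{-1}$ and the Lipschitz constant of $\tilde\sigma$ are bounded by $\Lambda$. Their generators can be written in divergence form with bounded coefficients. Put $\gamma_\alpha(t,x)=t^{-d/2}e^{-|x|^2/(\alpha t)}$. By Aronson's theorem \cite{Aro}, there is an $\alpha=\alpha(d,\Lambda)\ge1$ such that their transition densities satisfy
\begin{equation}\label{eq:aro}
\alpha^{-1}\gamma_{1/\alpha}(t,y-x)\le P(s,x;s+t,y)\le\alpha\,\gamma_\alpha(t,y-x),\qquad0<t\le3 .
\end{equation}
The next lemma is a version of the classical comparison between hitting probabilities and capacity, see \cite{PS} for Brownian motion.

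\begin{Lem}\label{lem:hit}
Let $Y,Y'\in\mathcal D_\Lambda$, let $K$ be a compact set of diameter at most $1$, and let $\Psi:K\to\R^d$ be $\Lambda$-bi-Lipschitz. If $\dist(Y'_0,\Psi(K))\le1$, then for any $Y_0$
\[
\P\big[Y\text{ visits }K\text{ during }[1,2]\big]\le C(d,\Lambda)\ \P\big[Y'\text{ visits }\Psi(K)\text{ during }[1,2]\big].
\]
\end{Lem}

\begin{proof}
Let $\mu$ be the sub-probability law of the first point of $K$ visited by $Y$ during $[1,2]$. Its mass $\theta$ is the left hand side. Put $N_\alpha=\int_0^1\gamma_\alpha(t,\cdot)\dd t$. For any $\varphi\ge0$, the strong Markov property and \eqref{eq:aro} give
\[
\alpha^{-1}\int\varphi\,(N_{1/\alpha}*\mu)\le\E\int_1^3\varphi(Y_t)\dd t\le2\alpha\int\varphi .
\]
Thus $N_{1/\alpha}*\mu\le2\alpha^2$ almost everywhere, and everywhere by lower semi-continuity.

Let $\mu'$ be the image of $\mu$ by $\Psi$. Given $z\in\R^d$, let $\Psi(w)$ be a nearest point of $\Psi(K)$. For $x\in K$,
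\[
|z-\Psi(x)|\ge\tfrac12|\Psi(w)-\Psi(x)|\ge|w-x|/(2\Lambda).
\]
The kernels are radially decreasing. For $|x|\le1$, both $N_\alpha(x/2\Lambda)$ and $N_{1/\alpha}(x)$ are comparable to $1$, $\log(2/|x|)$ or $|x|^{2-d}$, according as $d=1$, $d=2$ or $d\ge3$. Hence $N_\alpha*\mu'(z)\le C\,N_{1/\alpha}*\mu(w)\le C$.

Let $\varphi$ be the convolution of $\mu'$ with a mollifier of radius $r\le1$. We still have $N_\alpha*\varphi\le C$, and $\varphi$ is supported within distance $\Lambda+2$ of $Y'_0$. By \eqref{eq:aro} and the strong Markov property,
\[
\theta/C\le\E\int_1^2\varphi(Y'_t)\dd t\le C\,\P\Big[\min_{1\le t\le2}\dist(Y'_t,\Psi(K))\le r\Big].
\]
It remains to let $r\to0$.
\end{proof}

\begin{Lem}\label{lem:avoid}
Let $\x:[0,T]\to\Omega$ be a $C^1$ path from $x_0$, and let $\max_t\Phi(\x_t)<s<U_*$. Let $H_\eps\subset\Om$ be closed unions of fibres of $\pi|_{\Om}$ such that $\P[\tau_{H_\eps}<\tau_A]\le e^{-s/\eps}$. Then for every $r_0>0$,
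\[
\liminf_{\eps\to0}\ \eps\log\P\Big[\sup_{t\le T}|\X_t-\x_t|<r_0,\ \tau_{H_\eps}>T\Big]\ge-I_T(\x).
\]
\end{Lem}

\begin{proof}
Let $\Q$ be the law of the solution of $\mathrm d\X_t=\dot\x_t\dd t+\sqrt\eps\sigma(\X_t)\dd W_t$ started at $x_0$, with $\dot\x_t=0$ for $t>T$. Under $\Q$, $\X\to\x$ uniformly on $[0,T]$ in probability.

\medskip\noindent\textbf{A local estimate.}
Fix a point $y$ of the path. We claim that there are $r,\nu>0$ such that, for small $\eps$,
\begin{equation}\label{eq:local}
\Q\big[\X\text{ visits }K\text{ during }[t+\eps,t+2\eps]\big]\le e^{-\nu/\eps}
\end{equation}
for all $t\in[0,T]$ and all compact sets $K\subset H_\eps\cap\overline B(y,r)$ of diameter at most $\eps$.

Since $\Phi(y)<s<U_*$, there is a $y'\in\Omega$ in the fibre of $y$ with $U(x_0,y')<s$. By the normal form of submersions, there is a bi-Lipschitz map $\Psi$ between neighbourhoods of $y$ and $y'$ in $\Omega$ such that $\Psi(y)=y'$ and $\pi\circ\Psi=\pi$. Fix $R$ with $\overline B(y',2R)\subset\Omega$, and let $\X'$ be the original diffusion with its drift set to zero outside this ball.

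Divide both space and time by $\eps$. The process $\X_{t+\cdot}$ under $\Q$ and the process $\X'$ then belong to $\mathcal D_\Lambda$, and $\Psi$ remains $\Lambda$-bi-Lipschitz, for some $\Lambda$ independent of $\eps\le1$ and $t$. Take $r<R/(2\Lambda)$ small enough for $\Psi$ to be defined on $\overline B(y,r)$. Then $\Psi(K)\subset H_\eps\cap\overline B(y',\Lambda r)$.

Let $\theta$ be the left hand side of \eqref{eq:local}, with $K\neq\emptyset$. By the exponential martingale inequality, $\X'$ moves by $R$ or more within time $2\eps$ with probability at most $e^{-1/(C\eps^2)}$. Under $\P$, the process can reach $H_\eps$ before $A$ in three stages. The constants below do not depend on $r$, $t$ or $K$.
\begin{enumerate}
\item It enters $B(y',r)$ before $A$ with probability at least $e^{-(U(x_0,y')+o(1))/\eps}$, by Lemma~\ref{lem:ld}.
\item It then follows a segment to a point of $\Psi(K)$, in at most $(\Lambda+1)r/\eps+1$ steps of length at most $\eps$ and duration $\eps$. By \eqref{eq:aro}, each step ends within $\eps$ of its goal, without leaving $B(y',2R)$, with conditional probability at least $1/C$. This stage has probability at least $e^{-(Cr+o(1))/\eps}$.
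\item By Lemma~\ref{lem:hit}, it then visits $\Psi(K)$ without leaving $B(y',2R)$ with probability at least $\theta/C-e^{-1/(C\eps^2)}$.
\end{enumerate}
Therefore
\[
e^{-s/\eps}\ge e^{-(U(x_0,y')+Cr+o(1))/\eps}\big(\theta/C-e^{-1/(C\eps^2)}\big).
\]
Choosing $r$ with $U(x_0,y')+Cr<s$ proves \eqref{eq:local}.

\medskip\noindent\textbf{Change of measure.}
Cover the range of $\x$ by finitely many of the open balls $B(y,r)$. Decrease $r_0$ so that their union contains the closed $r_0$-neighbourhood of this range. The part of $H_\eps$ in the closed balls is covered by $O(\eps^{-d})$ sets $K$ as above, and $[\eps,T]$ is covered by $O(1/\eps)$ intervals $[t+\eps,t+2\eps]$. By \eqref{eq:local}, the $\Q$-probability of a visit to $H_\eps$ during $[\eps,T]$ tends to $0$.

Until the exit from the tube of radius $r_0$, Girsanov's theorem gives
\[
\log\frac{\mathrm d\P}{\mathrm d\Q}\Big|_{\mathcal F_t}=-\frac1{\sqrt\eps}\int_0^t\mathbf h\cdot\mathrm dW-\frac1{2\eps}\int_0^t|\mathbf h|^2,
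\qquad\mathbf h=\sigma(\X)^{-1}(\dot\x-b(\X)),
\]
with $\mathbf h$ bounded. At $t=\eps$ this expression is bounded in $\Q$-probability. A visit to $H_\eps$ during $[0,\eps]$ while staying in the tube has $\P$-probability at most $e^{-s/\eps}$, so its $\Q$-probability also tends to $0$. The event of the lemma thus has $\Q$-probability tending to $1$. At $t=T$, the expression multiplied by $\eps$ converges to $-I_T(\x)$ in $\Q$-probability, and the result follows.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
By the definition of $\Va$, it suffices to treat FMS with arbitrary ladders. If $\max_t\Phi(\x_t)=U_*$, the bracket in \eqref{eq:L} is at least $2U_*$, which is its limit along very short paths. By Lemma~\ref{lem:ld}(a) and the continuity of $\Phi$, the infimum can therefore be restricted to $C^1$ paths in $\Omega$ with $T>0$ and $m=\max_t\Phi(\x_t)<U_*$. Fix such a path and $s\in(m,U_*)$.

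For small $\eps$ we have $p<\frac12e^{-s/\eps}$. Let $j\ge1$ be the first index with $p_{\ell_j}\le e^{-s/\eps}$. Lemma~\ref{lem:var} gives
\[
\Vf\ge\tfrac12e^{-s/\eps}\,G(\ell_j).
\]
Lemma~\ref{lem:avoid} applies to $H_\eps=\{\xi_\eps\ge\ell_j\}$. Use its event in \eqref{eq:jensen}, with $\tau=T$ and $r_0$ small, and bound $q$ from below near $\x_T$ by Lemma~\ref{lem:ld}(b). Letting $r_0\to0$, we obtain
\[
\liminf\ \eps\log\Vf\ge-s-I_T(\x)-2U(\x_T,B).
\]
Let $s\downarrow m$ and optimise over the path.
\end{proof}

\subsection{Linear dynamics: the limiting variational problem}

Let $U^0$ be the quasi-potential without the constraint of avoiding $A$. The relation $M+M^T=\sigma\sigma^T$ gives
\begin{equation}\label{eq:id}
|\sigma^{-1}(\dot\x+M\x)|^2=|\sigma^{-1}(\dot\x-M^T\x)|^2+\tfrac{\mathrm d}{\mathrm dt}|\x|^2 .
\end{equation}
Hence $U^0(0,y)=|y|^2/2$, and the solutions of $\dot\x=M^T\x$ are optimal. The next lemma applies both to the half-space and to the target of Proposition~\ref{pro:comm}. In both cases $U^0(0,B)=1/2$.

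\begin{Lem}\label{lem:red}
Assumptions~\ref{a1}--\ref{a3} hold for small $\rho$. One has $U_*=\frac12+O(\rho^2)$ and $\loss_*(\Pi_S)/U_*=\lambda(S)+O(\rho^2)$ uniformly in $S$, where
\begin{equation}\label{eq:lam}
\lambda(S)=2-\inf_{T\ge0,\ \x_0=0}\mathcal J(\x),\qquad
\mathcal J(\x)=2I_T(\x)+\max_{t\le T}|\Pi_S\x_t|^2+4U^0(\x_T,B).
\end{equation}
\end{Lem}

\begin{proof}
The generator multiplies $e^{|x|^2/4\eps}$ by $-|\sigma^Tx|^2/(8\eps)+\mathrm{tr}(\sigma\sigma^T)/4$. For fixed $\rho$ and small $\eps$ this is at most $-1/(C\eps)$ on $\Omega$. Thus $\P_x[\tau_A>T]\le e^{(|x|^2/4-T/C)/\eps}$, which gives Assumption~\ref{a1}.

A segment or an arc of length $O(\rho)$ in $\overline B(0,2\rho)$, run in unit time, has action $O(\rho^2)$. Replacing the part of a path between its first and last visits to $A$ by an arc of $\partial A$ shows that $U=U^0+O(\rho^2)$ on $\Om\times\Om$. It follows that
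\[
U(x_0,y)=\tfrac12|y|^2+O(\rho^2),\qquad U_*=\tfrac12+O(\rho^2),\qquad F(z)=\tfrac12(|z|^2\wedge1)+O(\rho^2).
\]
Assumption~\ref{a2} is now clear. Remark~\ref{rem:cont} applies because $A$ is strictly convex.

An admissible path from $x_0$ can be preceded by a segment from $0$. Conversely, if a path from $0$ ends outside $\overline B(0,2\rho)$, its part before the last exit from this ball can be replaced by an arc from $x_0$. If it ends inside, then $4U^0(\x_T,B)\ge2-O(\rho^2)$ and it can be replaced by the trivial path. None of these operations increases the functional by more than $O(\rho^2)$. This proves \eqref{eq:lam} with the maximum truncated at $1$. The truncation is immaterial: when it is active the functional is at least $2$, its value on the trivial path.
\end{proof}

\subsection{Linear dynamics: choice of the variables}

Consider a path from $0$ on $[0,T]$, continued so as to be in $B$ at a time $T'\ge T$, and extended by $0$ to negative times. Write $\dot\x+M\x=\sigma\mathbf h$. Since the continuation is arbitrary, a lower bound on $\mathcal J$ follows from a lower bound on
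\[
\mathcal J'=\int_0^T|\mathbf h|^2+\max_{t\le T}|\Pi_S\x_t|^2+2\int_T^{T'}|\mathbf h|^2 .
\]
Associate to a time $t\le T'$ the number $u=|e^{-(T'-t)M^T}c|^2$, and set $m(u)=g(u)\cdot\x_t$. Let $v$ be the value of $u$ at time $T$. Then $m(0)=0$ and $m(1)\ge1$. Moreover
\begin{equation}\label{eq:clock}
\frac{\mathrm du}{\mathrm dt}=|\sigma^Tg|^2,\qquad\frac{\mathrm dm}{\mathrm dt}=\sigma^Tg\cdot\mathbf h,\qquad\text{so that}\qquad m'(u)^2\dd u\le|\mathbf h|^2\dd t .
\end{equation}
Below, a fraction with a zero denominator has a zero numerator and is omitted.

\begin{proof}[Proof of Theorem~\ref{th:k}(i)]
Let $D=\lfloor kv\rfloor/k$. If $D>0$, then $g(D)\in S$ has squared norm $D$, so the maximum in $\mathcal J'$ is at least $m(D)^2/D$. By \eqref{eq:clock} and the Cauchy--Schwarz inequality,
\[
\mathcal J'\ge\frac{m(D)^2}{D/2}+\frac{(m(v)-m(D))^2}{v-D}+\frac{(m(1)-m(v))^2}{(1-v)/2}\ge\frac2{1+v-D}\ge2-\frac2{k+1}.\qedhere
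\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:w}]
Put $y=\x_T$, $g=g(v)$, $\zeta=m(1)-m(v)$ and $\Pi^\perp=\mathrm{Id}-\Pi_S$. By \eqref{eq:id} and \eqref{eq:clock},
\[
\mathcal J'\ge2|\Pi_Sy|^2+|\Pi^\perp y|^2+\frac{2\zeta^2}{1-|g|^2}.
\]
Since $m(1)=\Pi_Sg\cdot\Pi_Sy+\Pi^\perp g\cdot\Pi^\perp y+\zeta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
m(1)^2\le\mathcal J'\,\Big(\frac{|\Pi_Sg|^2}2+|\Pi^\perp g|^2+\frac{1-|g|^2}2\Big)\le\mathcal J'\,\frac{1+w^2}2 .
\end{equation}
This proves $\lambda(S)\le2w^2/(1+w^2)$.

For the converse, test \eqref{eq:lam} on the instanton stopped at $g(v)$, its beginning being replaced by an arbitrarily short segment from $0$. In the limit $2I=v$, and $2U^0(g(v),B)\le1-v$. With $g(0)=0$ we obtain
\[
\lambda(S)\ge v-\max_{u\le v}|\Pi_Sg(u)|^2=\min_{u\le v}\big[v-u+\dist(g(u),S)^2\big].
\]
So $\lambda(S)=0$ forces $g(v)\in S$ for all $v$. If $M$ is symmetric, then $g(u)\cdot(g(v)-g(u))\ge0$ for $u\le v$, as one sees in an eigenbasis. Hence $v-u\ge|g(v)-g(u)|^2$, and the last bracket is at least $\dist(g(v),S)^2/2$.

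The last claim uses the classical piecewise polynomial approximation of exponentials. Cover the spectrum by at most $1+\log_2\kappa$ disjoint intervals $[a,2a)$, and let $c_a$ be the corresponding spectral components of $c$. For $t\ge0$, the function $\omega\mapsto e^{-t\omega}$ is bounded by $1$ on the complex disc with centre and radius $3a/2$. By Cauchy's estimates, its Taylor polynomial of degree $n-1$ at $3a/2$ has error at most $\sum_{i\ge n}3^{-i}=\frac32\,3^{-n}$ on $[a,2a)$. The span of the vectors $M^ic_a$, $0\le i<n$, therefore contains $c$ and satisfies $w\le\frac32\,3^{-n}$.
\end{proof}

\subsection{A damped advection}

\begin{proof}[Proof of Theorem~\ref{th:k}(ii)]
Let $d=2n$, $\sigma=\mathrm{Id}$ and $M=\frac12\mathrm{Id}+\Gamma$, where $\Gamma$ is antisymmetric and block diagonal and generates plane rotations with frequencies $j/\sqrt n$, $1\le j\le n$. Let $c$ have norm $n^{-1/2}$ in each block. Then $g(u)=\sqrt u\,e(u)$ with the unit vector $e(u)=e^{-\Gamma\log u}c$, and
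\[
|e(u)\cdot e(u')|=\Big|\frac1n\sum_{j=1}^n\cos\frac{j\log(u/u')}{\sqrt n}\Big|\le\Big|n\sin\frac{\log(u/u')}{2\sqrt n}\Big|^{-1}.
\]
This tends to $0$ as $n\to\infty$, locally uniformly on $\{u\ne u'\}\subset(0,1]^2$. Let $S_n\ni c$ be any subspaces of dimension at most $k$. It suffices to show that every subsequence has a further subsequence along which $\liminf\lambda(S_n)\ge2/(k+3)$.

\medskip\noindent\textbf{The overlaps have total mass at most $k-1$.}
Put $\theta_n(u)=|\Pi_{S_n}e(u)|^2$. Extract a subsequence along which the closures of the sets $\{(u,y):0\le y\le\theta_n(u)\}$ converge for the Hausdorff distance in $[0,1]^2$. Let $\theta(u)$ be the height of the limit above $u$. Then $\limsup\theta_n(u_n)\le\theta(u)$ whenever $u_n\to u$, and $\theta_n(u_n)\to\theta(u)$ for some such sequence.

Take sequences of the latter kind for finitely many distinct points of $(0,1)$. The corresponding vectors $e(u_n)$, together with $e(1)=c\in S_n$, are asymptotically orthonormal. Since $\mathrm{tr}\,\Pi_{S_n}\le k$, we get
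\begin{equation}\label{eq:budget}
\sum_{0<u<1}\theta(u)\le k-1 .
\end{equation}

\medskip\noindent\textbf{Test paths.}
Let $m$ be Lipschitz and non-decreasing on $[0,1]$, with $m(0)=0$ and $m(1)=1$, and let $v\in(0,1]$. We claim that
\begin{equation}\label{eq:test}
\limsup_n\ (2-\lambda(S_n))\le\int_0^vm'^2+2\int_v^1m'^2+\sup_{0<u<v}\frac{\theta(u)\,m(u)^2}u .
\end{equation}
Replacing $m$ by $(m-\eta)_+/(1-\eta)\le m$ and letting $\eta\to0$, we may assume that $m$ vanishes near $0$. Consider the path
\[
\x_t=m(u)\,e^{-tM}c=\frac{m(u)}{\sqrt u}\,e(u),\qquad u=e^t,\quad t\le0 .
\]
It leaves $0$ at a finite time and reaches $c\in B$ at time $0$. It satisfies $|\dot\x+M\x|^2\dd t=m'(u)^2\dd u$ and $|\Pi_{S_n}\x_t|^2=\theta_n(u)m(u)^2/u$. Stop it at $u=v'<v$ and insert it in \eqref{eq:lam}, using the rest of the path to bound $U^0$. Letting $n\to\infty$ and then $v'\uparrow v$ gives \eqref{eq:test}.

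If $k=1$, then $\theta=0$ on $(0,1)$, and the choice $m(u)=u$, $v=1$ gives $\liminf\lambda(S_n)\ge1$.

\medskip\noindent\textbf{A poorly observed interval.}
In general, put $\delta=1/(k+2)$ and $\Theta(u)=\sum_{0<u'<u}\theta(u')$. The function $u-\delta\Theta(u)$ is upper semi-continuous, and it is at least $3\delta$ at $u=1$ by \eqref{eq:budget}. Let $v$ be the first point where it is at least $3\delta$, and put $D=v-\delta$. For $0<u<v$, the definition of $v$ gives
\[
\delta\,\theta(u)\le\delta\,(\Theta(v)-\Theta(u))\le v-u,\qquad D\ge\delta\,(2+\Theta(v))\ge\delta\,(2+\theta(u)).
\]
Therefore $u\le D+\delta(1-\theta(u))\le3D/(2+\theta(u))$, that is
\begin{equation}\label{eq:theta}
\theta(u)\le3D/u-2 .
\end{equation}
Let $\psi(0)=0$, with $\psi'=2$ on $[D,v]$ and $\psi'=1$ elsewhere. For $u\le D$ we have $\theta(u)\psi(u)^2/u\le D$. For $u=D(1+s)\in(D,v)$, \eqref{eq:theta} gives
\[
\frac{\theta(u)\psi(u)^2}u\le D\,\frac{(1-2s)(1+2s)^2}{(1+s)^2}\le D\,\frac{1+2s}{(1+s)^2}\le D .
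\]
With $m=\psi/(1+\delta)$, the right hand side of \eqref{eq:test} is thus at most
\[
\frac{D+4\delta+2(1-v)+D}{(1+\delta)^2}=\frac2{1+\delta}=2-\frac2{k+3}.\qedhere
\]
\end{proof}

\subsection{The averaged committor}

\begin{proof}[Proof of Proposition~\ref{pro:comm}]
The hidden variable is $y=(x_2-x_3)/\sqrt2$. Apply \eqref{eq:cs} to each of the two half-spaces. For $c=(1,0,0)$ we have $w=0$ and $m(1)\ge1$. For $c=(0,1,1)/\sqrt2$ we have $w=\sup_t|e^{-t}-e^{-\kappa t}|/2\le1/2$ and $m(1)^2\ge\beta^2=5/4$. In both cases $\mathcal J'\ge2$, so $\loss_*(\pi)=O(\rho^2)$ by Lemma~\ref{lem:red}.

Next, $\bar q_\eps(z)$ is the average of $q(z,y)$ over $y\sim\mathcal N(0,\eps)$, with $q=0$ on $A$. Applying \eqref{eq:id} separately to $x_1$ and to $(x_2,x_3)$ gives
\[
y^2+2U^0((z,y),B)\ge\min(1-z_1^2,\ \beta^2-z_2^2),
\]
and also $2U^0((z,y),B)\le1-z_1^2$ when $0<z_1<1$. The values $|y|>2$ contribute at most $2e^{-2/\eps}$ to the average. Lemma~\ref{lem:ld}(b) then yields, locally uniformly in $z$,
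\begin{align}
-2\eps\log\bar q_\eps(z)&\ge\min(1-z_1^2,\ \beta^2-z_2^2)-o(1),\label{eq:q1}\\
-2\eps\log\bar q_\eps(z)&\le1-z_1^2+O(\rho^2)+o(1)\qquad\text{if }\rho<z_1<1.\label{eq:q2}
\end{align}
Put $\zeta=4\beta/7$ and $\gamma=\beta^2-\zeta^2=165/196$. Fix a small $\eta>0$ and consider the level $l=e^{-(\gamma-\eta)/2\eps}$.

For small $\rho$ and $\eps$, \eqref{eq:q2} shows that $\bar q_\eps\circ\pi\ge l$ on a fixed neighbourhood of $(\sqrt{1-\gamma+2\eta},0,0)$. Hence $p_l/p\to\infty$ and
\[
\limsup\ -2\eps\log(p_l-p)\le1-\gamma+2\eta+O(\rho^2).
\]

The path $\dot\x=\x$ from $x_0$ to $x_*=(0,\sqrt2\,\zeta,0)$ stays in $\Omega$ and has $2I\le2\zeta^2$. Along it $z_1=0$ and $0\le z_2\le\zeta$, so \eqref{eq:q1} shows that $\bar q_\eps\circ\pi<l$ in a thin tube around it. By \eqref{eq:jensen} and the large deviation lower bound,
\[
\limsup\ -2\eps\log G(l)\le2\zeta^2+4U^0(x_*,B)+O(\rho^2).
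\]
From $x_*$ one reaches $B$ at time $t$ by letting $x_2$ relax freely and driving $x_3$ from $0$ to $\sqrt2(\beta-\zeta e^{-t})$. The optimal such path has $2I=2(\beta-\zeta e^{-t})^2/(1-e^{-2\kappa t})$. Taking $t=\kappa^{-1/2}$, we get $4U^0(x_*,B)\le4(\beta-\zeta)^2+\eta$ for large $\kappa$. Finally
\[
1-\gamma+2\zeta^2+4(\beta-\zeta)^2=1+\tfrac57\beta^2=2-\tfrac3{28}.
\]
Lemma~\ref{lem:var} now gives
\[
\liminf\ 2\eps\log\big(\Va(\bar q_\eps\circ\pi)/p^2\big)\ge\tfrac3{28}-3\eta-O(\rho^2).
\]
Since $2U_*=1+O(\rho^2)$ and $3/28>1/10$, the result follows by choosing $\eta$, then $\kappa$, then $\rho$.
\end{proof}

\end{document}
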